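# Tractability versus Convergence in Theory Patching

Claude

*Autonomous unpublished manuscript*

## Abstract

Theory patching asks for revisions to designated open components of a domain theory that make the theory agree with a set of labeled examples. Argamon-Engelson and Koppel showed that the open clauses of a parity-definite propositional theory can be patched in polynomial time if revisions are unrestricted. They also observed that the resulting hypothesis space may be too large to learn. We ask whether a better choice of revisions avoids this conflict.

Fix any set of permitted revisions, the same at every open clause, which may be applied repeatedly and which includes adding a primitive proposition as an antecedent. We show that if the sets of examples these revisions can disable have polynomial VC-dimension, then patching is NP-hard under non-uniform reductions. This holds even for negation-free theories with five open clauses.

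For quasi-propositional theories of fixed arity $k\ge2$ over $s$ constants, we obtain nearly matching bounds. Suppose that the permitted revisions do not depend on the facts and include the tests $x_i\ne a$. Under the non-uniform exponential time hypothesis, patching five open clauses in polynomial time then requires VC-dimension $s^k/(\log s)^{O(k)}$ for infinitely many $s$, out of $s^k$ possible examples. Dimension $O(s^k/(\log s)^{k-1})$ is attainable.

## 1. Introduction

An instance of *theory patching* consists of a domain theory, a list of its components that are open to revision, and a set of labeled examples. The task is to make the theory classify the examples correctly without touching any other component. This paper studies how the difficulty of the task depends on which revisions are permitted.

Argamon-Engelson and Koppel (1998), who introduced the problem, gave a polynomial-time algorithm for parity-definite theories, which include all negation-free theories. Their algorithm needs *unrestricted* revisions: it must be possible to disable an open clause for an arbitrary set of examples. They close by noting that the VC-dimension of the hypothesis space can then equal the number of possible examples, and they ask under what conditions patching converges to a target theory. One would like a middle course, with revisions rich enough to make patching easy and poor enough to generalize.

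Earlier work excludes particular choices. Deletion alone leads to hard problems when many components are open (Argamon-Engelson & Koppel, 1998; see also Greiner, 1999). With a constant number of open clauses, the closest results are those on fitting two-term DNF (Pitt & Valiant, 1988), symmetric functions of a fixed number of terms (Blum & Singh, 1990), and intersections of two halfspaces (Blum & Rivest, 1992). More recent work treats small programs (Hirahara, 2022) and formulas over a given basis (ten Cate, 2026). These arguments use the syntax of the class at hand. Their conclusions need not survive an enlargement of the class, and Pitt and Valiant showed that a modest enlargement can indeed restore tractability.

We prove lower bounds that hold for every enlargement. Call a choice of permitted revisions, common to all open clauses, a *policy*. Its *dimension* is the VC-dimension of the sets of examples that sequences of its revisions can disable. We assume only that the policy contains certain elementary revisions. It need not be symmetric in the primitive propositions, or even computable.

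The table shows how large the dimension must be, for infinitely many $n$ or $s$, if negation-free theories with five open clauses can be patched in polynomial time. ETH denotes the non-uniform exponential time hypothesis.

| Examples | Policy can disable a clause when | Assumption | Dimension needed |
|---|---|---|---|
| $\{0,1\}^n$ | a given primitive is false | NP $\not\subseteq$ P/poly | superpolynomial |
| $\{0,1\}^n$ | a given primitive is false | ETH | $2^{n^{1/15}}$ |
| $\{0,1\}^n$ | a block of $\omega(\log n)$ primitives has given values | ETH | $2^{n-o(n)}$ |
| $k$-tuples of $s$ constants | an argument is a given constant | ETH | $s^k/(\log s)^{14(k-1)}$ |

We also construct policies under which any fixed number of open clauses can be patched in polynomial time. They have dimension $O(2^{\varepsilon n})$ in the setting of the first two rows, and $O(s^k/(\log s)^{k-1})$ in the setting of the last. In the first-order case, then, the most that can be saved under ETH is a polylogarithmic factor.

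The proof uses a feature built into patching: revisions to a clause accumulate, so the sets they disable are closed under union. We show that such a family, if it contains the elementary sets, either shatters a large set or contains a configuration that simulates satisfiability. The plan of finding an unavoidable hard configuration follows the use of grid minors by Grohe (2007) and, with non-uniform reductions, by Chandrasekaran, Srebro and Harsha (2008). One step adapts methods for finding rainbow subdivisions due to Tomon (2022) and to Jiang, Letzter, Methuku and Yepremyan (2021).

Section 2 proves this structural result and applies it to propositional theories. Section 3 treats first-order theories.

## 2. Propositional Patching with Restricted Revisions

We begin with definitions. Section 2.2 describes the hard configuration, and Section 2.3 shows that small dimension forces it to appear. Section 2.4 derives the lower bounds, and Section 2.5 gives a tractable policy. Logarithms are binary unless indicated, and $[s]=\{1,\dots,s\}$.

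### 2.1 Defining the problem

#### 2.1.1 Theories

A **theory** is an acyclic set of clauses $p\leftarrow l_1\wedge\dots\wedge l_j$ with a root proposition $R$. The **primitive** propositions $a_1,\dots,a_n$ head no clause. An **example** is an assignment $x\in X=\{0,1\}^n$ to the primitives, and it is **covered** if $R$ is derivable from it. Some clauses are designated **open**. No other component is open in this paper.

#### 2.1.2 Revisions

A revision deletes an open clause or adds to its body a condition on the primitives. Its **disabling set** is the set of examples for which it blocks the clause. As in the original definition of patching, a clause may be revised any number of times. A sequence of revisions disables the union of their disabling sets, and the empty sequence disables nothing.

**Definition 1** *A **revision family** on a finite set $X$ is a family $\mathcal D\subseteq 2^X$ that contains $\emptyset$ and is closed under union. A **policy** specifies a revision family $\mathcal D_n$ on $\{0,1\}^n$ for each $n$.*

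A set $Y$ is **shattered** by $\mathcal D$ if each of its subsets has the form $O\cap Y$ with $O\in\mathcal D$. In other words, revisions are unrestricted on $Y$. By closure under union, it suffices that each singleton has this form. The **dimension** of $\mathcal D$ is the largest size of a shattered set. We write $d(n)$ for the dimension of $\mathcal D_n$.

Dimension governs convergence. The theories obtainable from the single open clause $R\leftarrow$ form a class of VC-dimension $d(n)$. With any fixed number of open clauses, the VC-dimension is $O(d(n))$ by the lemma of Sauer (1972). Thus polynomially many examples suffice to PAC-learn the obtainable targets of all such theories exactly when $d(n)$ is polynomially bounded (Blumer et al., 1989).

#### 2.1.3 Patching

**Definition 2** *For a fixed policy, the problem **PATCH** is:*

**Given:** *a theory over $n$ primitives with $c$ open clauses, and a set of labeled examples,*

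**Determine:** *whether there are $O_1,\dots,O_c\in\mathcal D_n$ such that, when the $r$th open clause is disabled on $O_r$, every positive example and no negative example is covered.*

*PATCH$_5$ is the restriction to negation-free theories of depth two with $c=5$.*

If $\mathcal D_n=2^X$, each example can be treated separately, and the algorithm of Argamon-Engelson and Koppel solves PATCH for parity-definite theories.[^1]

[^1]: Their tractability theorems are also stated for open antecedent literals, a case we do not use. A literal is deleted for all examples at once, so examples cannot be treated separately there. If the literal in $R\leftarrow a_1$ is open, two examples with $a_1$ false and opposite labels are repairable individually but not jointly.

> **Example.** Let $\mathcal D_n$ consist of all unions of the sets $\{x:x_i=0\}$, together with all sets that omit at most $n^{100}$ examples. This policy has polynomial dimension. Yet it is unrestricted on every training set of at most $n^{100}$ examples, so all such instances of PATCH$_5$ are easy. Since the exponent is arbitrary, a hardness proof has to adapt its instances to the policy.

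### 2.2 Reducing satisfiability to patching

In this section and the next, $\mathcal D$ is a revision family of dimension $d$ on an arbitrary finite set of examples. A **patch** is a tuple $(O_1,\dots,O_5)\in\mathcal D^5$. A **guard** is a pair $(x,I)$, where $x$ is an example and $\emptyset\ne I\subseteq[5]$. A patch **passes** this guard if $x\notin\bigcap_{r\in I}O_r$.

Recall that a subdivision of a graph replaces its edges by internally disjoint paths. The original vertices are called branch vertices.

**Definition 3** *A **switchboard** of order $m$ consists of:*

- *a subdivision of $K_{m,m}$ whose edges are distinct examples, with the branch vertices on one side called **conjunct vertices** and those on the other **variable vertices**;*
- *a set $I_u\subseteq[5]$ of **ports** for each vertex $u$, with three ports at conjunct vertices and two elsewhere;*
- *a set of guards on examples that are not edges.*

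*Say that port $r$ of $u$ is **on** under a patch if $O_r$ contains some edge at $u$. We require:*

**(S1)** *Under every patch that passes all the guards, every vertex has a port that is off.*

**(S2)** *For every choice of proper subsets $J_u\subsetneq I_u$, some patch passes all the guards and, whenever $r\in J_u$, has every edge at $u$ in $O_r$.*

*The **size** of the switchboard is its number of edges and guards.*

By a **formula of order $m$** we mean a 3-CNF formula with at most $m$ variables and at most $m$ conjuncts, each on three distinct variables.

**Lemma 1** *From a switchboard and a formula $\varphi$, both of order $m$, one can compute in polynomial time a labeled set of the switchboard's examples, and an upward-closed family $\mathcal S_x\subseteq 2^{[5]}$ for each of them, with the following property. The formula is satisfiable if and only if some patch satisfies, for every labeled $x$,*
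$$\{r:x\notin O_r\}\in\mathcal S_x\iff x\text{ is positive}.\tag{1}$$

**Proof.** Label each guarded example $x$ positive. Let $\mathcal S_x$ consist of the sets that meet $I$ for every guard $(x,I)$. Then (1) says that the guards at $x$ are passed.

Assign the conjuncts and variables of $\varphi$ to distinct vertices of the corresponding kind. Name the three ports of a conjunct by its literals, and the two ports of a variable $v$ by $v$ and $\neg v$.

For each occurrence of a literal $l$, consider the path from its conjunct to its variable. Call the two ports of each interior vertex *in* and *out*. For this path, the out-port of the first vertex and the in-port of the last are the ports named $l$. Suppose that an edge $x$ of the path leads from a vertex with out-port $r$ to a vertex with in-port $r'$. Label $x$ negative, and let $\mathcal S_x$ consist of the sets containing both $r$ and $r'$. Then (1) says that $x\in O_r\cup O_{r'}$.

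Suppose that a patch satisfies (1). Make a variable $v$ true exactly when its port $v$ is on. By (S1), each conjunct has a port $l$ that is off. On the corresponding path, the in-port of the next vertex must then be on. If that vertex is interior, its out-port is off by (S1), and the argument repeats. So the port $l$ of the variable vertex is on. Its other port is off by (S1), and hence $l$ is true.

Conversely, take a satisfying assignment and choose a true literal in each conjunct. Let $J_u$ consist of:

- the two unchosen literals, at a conjunct;
- the true literal, at a variable;
- the in-port, inside the path of a chosen occurrence;
- the out-port, inside the path of an unchosen occurrence.

At unused vertices let $J_u=\emptyset$. The patch supplied by (S2) satisfies (1). □

Suppose now that the examples of the switchboard lie in $\{0,1\}^n$ and all have the same number of ones. Form the theory

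$$
\begin{aligned}
P_r&\leftarrow &&\text{(open), for } r\in[5],\\
R&\leftarrow\bigwedge_{i:\,x_i=1}a_i\ \wedge\ \bigwedge_{r\in S}P_r &&\text{for each labeled } x \text{ and each } S\in\mathcal S_x.
\end{aligned}\tag{2}
$$

The first conjunction in a clause written for $x$ holds for no other labeled example. Hence a patch classifies the labeled examples correctly exactly when it satisfies (1). A switchboard therefore turns formulas of order $m$ into equivalent instances of PATCH$_5$.

### 2.3 Finding switchboards

**Definition 4** *A partition of a set $Y$ of examples is **selectable** if each part has the form $O\cap Y$ with $O\in\mathcal D$.*

A selectable partition remains selectable when restricted to a subset of $Y$. Our main structural result is the following.

**Theorem 1 (Switchboard or shattering)** *There is an absolute constant $C$ with the following property. Let $m\ge2$ and $g\ge1$ be integers, and put $K=Cm^4g^9$. Let $Y$ be a nonempty set of at most $2^g$ examples with $k$ selectable partitions, such that any two members of $Y$ are separated by one of the partitions. Then at least one of the following holds:*

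1. *$Y$ contains a switchboard of order $m$ and size at most $Cm^2g^4d$.*
2. *$Y$ has a shattered subset of size at least $|Y|/K^{k-1}$.*

We need two lemmas. The first is a vertex-colored variant of known results on rainbow subdivisions, with explicit dependence on $m$. Its choice of subgraph is that of Tomon (2022), and its use of mixing time follows Jiang et al. (2021).

We rely on a bound of Sinclair and Jerrum (1989). Consider an irreducible reversible Markov chain $P$ with stationary distribution $\pi$ and with $P(x,x)\ge1/2$ for all $x$. Let
$$\Phi=\min_{0<\pi(S)\le1/2}\ \frac{1}{\pi(S)}\sum_{x\in S,\,y\notin S}\pi(x)P(x,y).$$
Then for all $x$, $y$ and $\ell$,
$$\left|\frac{P^\ell(x,y)}{\pi(y)}-1\right|\le\frac{(1-\Phi^2/2)^\ell}{\min_z\pi(z)}.\tag{3}$$

**Lemma 2** *There is an absolute integer $c_0\ge1$ such that the following holds for $m\ge2$, $g\ge1$ and $\Delta=c_0m^4g^6$. Let $H$ be a nonempty simple bipartite graph with sides $A$ and $B$. Suppose that it has at most $2^g$ edges, and at least $\Delta$ times as many edges as vertices. Color its vertices so that the neighbors of any one vertex have distinct colors. Then $H$ contains a subdivision of $K_{m,m}$ in which all vertices have distinct colors, all branch vertices lie in $A$, and each path has length at most $\ell=400g^3$.*

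**Proof.** Write $e(S)$ for the number of edges inside a vertex set $S$. Choose a nonempty $V$ maximizing $e(V)/|V|^{1+1/g}$, and work in the subgraph induced on $V$. Put $\delta=e(V)/|V|$. Since $H$ has at most $2^g$ vertices, comparison with the whole of $H$ gives $\delta\ge\Delta/2$. Maximality also gives
$$e(S)\le\delta|S|\,(|S|/|V|)^{1/g}\qquad\text{for } S\subseteq V.$$

The number of edges touching $S$ is therefore $e^*(S)=e(V)-e(V\setminus S)\ge\delta|S|$. In particular, every degree is at least $\delta$. If $|S|\le|V|/2$, then $e(S)\le2^{-1/g}e^*(S)$. So the number of edges leaving $S$ is at least
$$(1-2^{-1/g})\,e^*(S)\ \ge\ \frac{e^*(S)}{2g}\ \ge\ \frac1{4g}\sum_{u\in S}\deg u.$$

Let $P$ be the random walk that idles with probability $1/2$ and otherwise moves to a uniform neighbor. Applying the last bound to the side of a cut with fewer vertices gives $\Phi\ge1/(8g)$. Also $\min_z\pi(z)\ge2^{-g-1}$. By (3), $P^\ell(x,y)\ge\pi(y)/2$ for all $x$ and $y$.

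A move from any vertex lands on any given color with probability at most $1/\delta$. Since a move preserves $\pi$, each color also has $\pi$-measure at most $1/\delta$. Note that $\pi(A)=1/2$.

Draw $2m$ branch vertices independently from $\pi$ conditioned on $A$. For each edge of $K_{m,m}$, independently draw an $\ell$-step walk conditioned to join the corresponding branch vertices. By reversibility, its direction is immaterial. The probability that some two branch vertices share a color is at most $4m^2/\delta$.

Fix two edges of $K_{m,m}$. If they meet, regard both walks as starting from their common end, which we call the root. Otherwise give each walk its own root at one end. Compare their joint distribution with the *free* experiment, in which the roots are drawn independently from $\pi$ and the walks are unconditioned. In the ratio of probabilities, each root contributes a factor of at most 2. Each walk from $x$ to $y$ contributes at most $2\pi(y)/P^\ell(x,y)\le4$. The ratio is thus at most 64.

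In the free experiment, reveal the roots and the landing points of the moves one at a time. There are at most $2\ell+2$ of them, and each repeats an earlier color with conditional probability at most $(2\ell+2)/\delta$. Summing over all pairs of edges, the probability of any repeated color in the actual experiment is at most
$$\frac{4m^2+64m^4(2\ell+2)^2}{\delta}.$$
This is less than 1 if $c_0$ is large enough. When no color repeats, omitting the idle steps gives the required subdivision. □

The second lemma says that either a switchboard exists, or two selectable partitions can be intersected on a sizable set of examples. The idea is to look at the smallest disabling sets containing each example. If these stay within a few cells, they select the cells. If they spread over many cells, they serve as the vertices of a switchboard.

**Lemma 3** *For a suitable absolute constant $C$, let $m$, $g$ and $K$ be as in Theorem 1. Let $Y$ be a nonempty set of at most $2^g$ examples with two selectable partitions. Then either $Y$ contains a switchboard of order $m$ and size at most $Cm^2g^4d$, or the common refinement of the partitions is selectable on some $Y'\subseteq Y$ with $|Y'|\ge|Y|/K$.*

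**Proof.** Only examples in $Y$ matter, so replace each $O\in\mathcal D$ by $O\cap Y$. Call the parts of the two partitions *rows* and *columns*, and their intersections *cells*. Every row and column now belongs to $\mathcal D$. Put $T=100g$ and $\tau=4T\Delta$, with $\Delta$ as in Lemma 2. Note that $\tau\ge10m$.

*Step 1: Nearly indivisible sets.* Give each row an independent uniform *level* in $[T]$. Let $Z_t$ be the union of the rows of level less than $t$. For $q\in Y$ and $1\le t\le T+1$, define
$$w_t(q)=\min\{\,|O\cap\operatorname{row}(q)|\ :\ O\in\mathcal D,\ \ q\in O\subseteq\operatorname{row}(q)\cup Z_t\,\}.$$
The row itself is a candidate for $O$, so
$$2^g\ge w_1(q)\ge\dots\ge w_{T+1}(q)\ge1.$$

Call $q$ *steady* if $w_{t+1}(q)\ge0.9\,w_t(q)$, where $t$ is the level of its row. This inequality fails for at most $g/\log(10/9)<7g$ values of $t$. Moreover, the sequence $w_t(q)$ depends only on the levels of the other rows. So $q$ is steady with probability at least $0.93$. Fix levels for which at least $0.93|Y|$ examples are steady.

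For $q$ in a row of level $t$, fix a set $O(q)$ attaining $w_t(q)$, and put $U(q)=O(q)\cap\operatorname{row}(q)$. The *scale* of $q$ is $\lfloor\log_{1.1}|U(q)|\rfloor$. There are at most $9g$ scales.

Suppose that $q'\in U(q)$ is steady and has the same scale as $q$. Then every $O\in\mathcal D$ with $q'\in O\subseteq Z_{t+1}$ satisfies
$$|O\cap\operatorname{row}(q)|\ \ge\ w_{t+1}(q')\ \ge\ 0.9\,|U(q')|\ >\ 0.8\,|U(q)|.\tag{4}$$

*Step 2: Bundles.* Initially every steady example is unused. Repeat the following for as long as possible. Find an example $q$ such that $U(q)$ contains $\tau$ unused steady examples that have the scale of $q$ and lie in distinct columns. Declare these $\tau$ examples a *row bundle* with *center* $q$, and mark them used.

Suppose that at least $|Y|/10$ steady examples remain unused. Among them choose a set $Y_1$ with a common level $t$ and a common scale, such that $|Y_1|\ge|Y|/(90gT)$. Since $Y_1$ misses $Z_t$, each $q\in Y_1$ has $O(q)\cap Y_1=U(q)\cap Y_1$. This set meets fewer than $\tau$ columns, because the process has stopped.

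Keep each column independently with probability $1/\tau$. Let $Y'$ consist of those $q\in Y_1$ whose column is kept while no other column meeting $U(q)\cap Y_1$ is kept. Each $q\in Y_1$ qualifies with probability at least $\tau^{-1}(1-1/\tau)^{\tau-1}\ge1/(3\tau)$. So, provided $C$ is large enough, some outcome has
$$|Y'|\ge\frac{|Y|}{270\,gT\tau}\ge\frac{|Y|}{K}.$$
For $q\in Y'$, the set $O(q)\cap Y'$ contains $q$ and lies in the cell of $q$. Taking unions shows that the partition of $Y'$ into cells is selectable, and the lemma holds in this case.

We may therefore assume that the row bundles cover at least $0.83|Y|$ examples. Repeat Steps 1 and 2 with rows and columns exchanged. Again either the lemma holds, or we obtain *column bundles* covering at least $0.83|Y|$ examples.

*Step 3: The graph.* Form a bipartite graph on the row bundles and column bundles. Each example lying in a bundle of both kinds is an edge between those two bundles. There are at least $|Y|/2$ edges and at most $2|Y|/\tau$ vertices.

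Color each row bundle by its row and each column bundle by its column, using separate colors for rows and columns. The members of a row bundle lie in distinct columns, and vice versa. So the graph is simple, and the neighbors of each vertex have distinct colors.

For each pair $(t,t')$, consider the subgraph induced by the row bundles of level $t$ and the column bundles of level $t'$. Each edge lies in one of these subgraphs, and each vertex lies in $T$ of them. Hence some nonempty one has at least $\tau/(4T)=\Delta$ times as many edges as vertices. Fix this pair $(t,t')$.

Lemma 2 gives a subdivision $G$ of $K_{m,m}$ in this subgraph, with $O(m^2g^3)$ vertices and edges. Its branch vertices are row bundles. Its row bundles lie in distinct rows, and its column bundles in distinct columns. Give ports $\{1,2,3\}$ to the conjunct vertices, $\{1,2\}$ to the other row bundles, and $\{4,5\}$ to the column bundles.

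For a vertex $u$ of $G$ with center $q$, write $O^u=O(q)$ and $U^u=U(q)$. Then $U^u$ contains every edge of $G$ at $u$. It contains no other edge of $G$, because no other bundle of the same kind in $G$ has the color of $u$. Thus at most $m\le0.1|U^u|$ members of $U^u$ are edges of $G$. Let $B^u$ be the set of its remaining members.

*Step 4: The guards.* We describe the guards for row bundles and ports $1,2,3$. Those for column bundles and ports $4,5$ are defined and checked in the same way. The two groups constrain different coordinates of a patch.

Let $N=Y\setminus\bigl(Z_t\cup\bigcup_uU^u\bigr)$, where $u$ ranges over the row bundles of $G$. Choose an inclusion-minimal $N'\subseteq N$ such that every member of $\mathcal D$ that misses $N'$ also misses $N$. By minimality, each $x\in N'$ has some $O\in\mathcal D$ with $O\cap N'=\{x\}$. So $N'$ is shattered, and $|N'|\le d$. (This is the usual spanning-set argument; see Helmbold, Sloan and Warmuth, 1990.) The *outer guards* are the pairs $(x,\{r\})$ with $x\in N'$ and $r\in\{1,2,3\}$.

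For each row bundle $u$ of $G$, choose at most $6(g+1)d$ examples in $B^u$ that together meet every intersection of three members of $\mathcal D$ containing at least $0.3|B^u|$ examples of $B^u$. Such a choice exists by the standard $\varepsilon$-net argument (Haussler & Welzl, 1987). Indeed, Sauer's lemma gives $|\mathcal D|\le(|Y|+1)^d\le2^{(g+1)d}$. So $6(g+1)d$ independent uniform draws fail with probability at most
$$2^{3(g+1)d}\cdot0.7^{\,6(g+1)d}<1.$$
The *inner guards* of $u$ are the pairs $(x,I_u)$ for the chosen examples $x$.

No guarded example is an edge of $G$, and the total size is $O(m^2g^4d)$.

To check (S1), suppose that a patch passes the guards and has every port of $u$ on. Let $r\in I_u$. By the outer guards, $O_r$ misses $N$. Hence $O_r\subseteq Z_{t+1}$, and $O_r$ meets the row of $u$ only inside $U^u$. It also contains an edge at $u$, which is a member of that bundle. By (4), $O_r$ contains more than $0.8|U^u|$ members of $U^u$. Since $|I_u|\le3$, the set $\bigcap_{r\in I_u}O_r$ contains more than $0.4|U^u|$ members of $U^u$, and so at least $0.3|B^u|$ members of $B^u$. An inner guard then fails, which is a contradiction.

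To check (S2), let $O_r=\bigcup\{O^u:r\in J_u\}$. This set belongs to $\mathcal D$, misses $N$, and contains the required edges. The rows of the bundles are distinct and disjoint from $Z_t$, so $O_r$ misses $U^u$ unless $r\in J_u$. Since $J_u\ne I_u$, the inner guards are passed as well. □

**Proof of Theorem 1.** Suppose that the first alternative fails. We construct sets $Y=Y_1\supseteq\dots\supseteq Y_k$ such that the common refinement of the first $j$ partitions is selectable on $Y_j$. Given $Y_j$, apply Lemma 3 to this refinement and the next partition. This gives $Y_{j+1}$ with $|Y_{j+1}|\ge|Y_j|/K$. On $Y_k$ the partition into singletons is selectable, so $Y_k$ is shattered. □

### 2.4 Hardness

Our reductions are **non-uniform**: they are computed by circuits, with one switchboard built in for each $m$. A problem that is NP-hard under polynomial-size reductions of this kind has no polynomial-time algorithm unless NP $\subseteq$ P/poly.

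By **ETH** we mean the non-uniform form of the exponential time hypothesis (Impagliazzo, Paturi, & Zane, 2001). It states that satisfiability of formulas of order $m$ has no circuits of size $2^{o(m)}$.

A policy **allows primitive antecedents** if $\{x:x_i=0\}\in\mathcal D_n$ for all $i\le n$. This is the disabling set of the revision that adds $a_i$ to a clause.

**Theorem 2 (Propositional hardness I)** *Fix any policy that allows primitive antecedents.*

*(a) If $d(n)$ is polynomially bounded, then PATCH$_5$ is NP-hard under non-uniform polynomial-size reductions.*

*(b) Assume ETH. If PATCH$_5$ is solvable in polynomial time, then $d(n)>2^{n^{1/15}}$ for infinitely many $n$.*

**Proof.** For given $n$ and $k$, take $k$ disjoint groups of $s=\lfloor n/k\rfloor$ primitives. Let $Y$ consist of the $s^k$ examples in which exactly one primitive of each group is false and all other primitives are true. For each group, partition $Y$ according to which of its primitives is false. These partitions are selectable and together separate the members of $Y$. All members have the same number of ones, so construction (2) applies. We use Theorem 1 with $g=\lceil k\log s\rceil$ and $m$ large.

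(a) Let $a\ge1$ be an integer with $d(n)\le n^a$ for large $n$. Take $k=2a+2$ and $n=m^{10}$. Then $K=O(n^{0.4}\log^9n)$, so $K\le\sqrt s$ and
$$|Y|/K^{k-1}\ge s^{a+1}>n^a.$$
The second alternative of Theorem 1 is impossible. Hence there is a switchboard of order $m$ and size polynomial in $m$. Lemma 1 and (2) give the reduction from 3-SAT.

(b) Suppose that $d(n)\le2^{n^{1/15}}$ for all large $n$. Put $h=\lfloor m/\log m\rfloor$, $n=h^{15}$ and $k=h+1$. Then $s=\Theta(h^{14})$ and $g=O(m)$. So $K=O(m^{13})$, and $K\le s/2$. It follows that $|Y|/K^{k-1}\ge2^k>d(n)$. There is thus a switchboard of order $m$ and size $m^{O(1)}2^h=2^{o(m)}$. A polynomial-time algorithm for PATCH$_5$ would then contradict ETH. □

Part (a) shows that, unless NP $\subseteq$ P/poly, no policy that allows primitive antecedents has both polynomial-time patching and polynomial sample complexity for its obtainable targets. If somewhat longer tests are permitted, the bound approaches the number of all examples.

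**Theorem 3 (Propositional hardness II)** *Divide the primitives into $\lceil n/b\rceil$ blocks of size at most $b=b(n)\le n$. Suppose that, for each block and each assignment to it, $\mathcal D_n$ contains the set of examples agreeing with that assignment. Assume ETH. If PATCH$_5$ is solvable in polynomial time, then for infinitely many $n$,*
$$d(n)\ge2^{\,n-20(n/b)\log n}.$$

**Proof.** Given a large $m$, put $n=g=\lceil\sqrt m\rceil$. Let $Y$ be the set of examples with $\lfloor n/2\rfloor$ ones, so that $|Y|\ge2^n/n^2$. The blocks give $k=\lceil n/b\rceil$ selectable partitions that separate its members. Also $K\le Cn^{17}\le n^{18}$.

Any switchboard in $Y$ has size $O(2^n)=2^{o(m)}$. By Lemma 1, construction (2) and ETH, there must be infinitely many $m$ for which $Y$ contains no switchboard of order $m$. For these, Theorem 1 gives
$$d(n)\ge2^n\,n^{-2}\,n^{-18n/b}\ge2^n\,n^{-20n/b}.\qquad\square$$

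> **Example.** For $b=\lceil\log^2n\rceil$, there are only $n^{O(\log n)}$ block tests, and the policy they generate has dimension at most $n^{O(\log n)}$. Under ETH, any enlargement of this policy that makes PATCH$_5$ tractable has dimension $2^{n-o(n)}$ for infinitely many $n$.

### 2.5 Tractability

The conclusion of Theorem 3 does not follow from primitive antecedents alone.

**Theorem 4 (Propositional tractability)** *For every $\varepsilon>0$ there is a policy that allows primitive antecedents, has $d(n)=O(2^{\varepsilon n})$, and makes PATCH solvable in polynomial time for each fixed number $c$ of open clauses.*

**Proof.** Put $t=\lceil2^{\varepsilon n}\rceil$. Let $\mathcal D_n$ consist of the $2^n$ unions of sets $\{x:x_i=0\}$, together with the *large* sets, meaning those that omit at most $t$ examples. This family is closed under union.

If it shatters $d>2t$ examples, then
$$2^d\le2^n+\sum_{i\le t}\binom di\le2^n+2^{d-1}.$$
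Hence $d(n)\le\max(2t,n+1)$.

Let $\mathcal E$ be the training set. We may assume that no example occurs in it twice. If $|\mathcal E|\le t$, the large sets shatter $\mathcal E$, and we try the $2^c$ possibilities for each example separately.

Otherwise $2^n<|\mathcal E|^{1/\varepsilon}$. Enumerate the $(2^n+1)^c$ ways of giving each open clause either a specific union or the mark "large". It remains to decide whether the examples can be classified correctly with each marked clause left enabled on at most $t$ of them. Dynamic programming over the examples decides this, with one counter per marked clause and at most $(t+1)^c$ states. □

## 3. First-Order Patching with Restricted Revisions

### 3.1 Defining the problem

Fix an arity $k\ge2$. Examples are now tuples in $X=[s]^k$, where $[s]$ is the set of constants. Following Argamon-Engelson and Koppel, a non-recursive theory is **quasi-propositional** if every literal in its rules has the variable vector $\bar x=(x_1,\dots,x_k)$ of the root. We allow only ground facts. Their first-order tractability theorem concerns parity-definite theories of this kind, with unrestricted revisions.

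A policy now specifies a revision family $\mathcal D_s$ on $[s]^k$ for each $s$, of dimension $d(s)$. The family depends only on $s$, and not on the facts of the input theory. The policy **allows unary antecedents** if it contains every slice $\{\bar x:x_i=a\}$. This is the disabling set of the test $x_i\ne a$.

Patching is defined as before. The list of constants is part of the input, so running times may be polynomial in $s$.

### 3.2 Hardness

One fixed set of rules suffices for the lower bound. Let $\Gamma^*$ be

$$
\begin{aligned}
P_r(\bar x)&\leftarrow A(\bar x)&&\text{(open), for } r\in[5],\\
R(\bar x)&\leftarrow F_S(\bar x)\wedge\bigwedge_{r\in S}P_r(\bar x)&&\text{for } S\subseteq[5],
\end{aligned}
$$

where $A$ and the $F_S$ are fact predicates. These rules are negation-free and quasi-propositional. An instance supplies only the constants, the ground facts and the labeled examples.

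**Theorem 5 (First-order hardness)** *Fix any policy that allows unary antecedents.*

*(a) If $d(s)\le s^{k-\varepsilon}$ for some $\varepsilon>0$ and all large $s$, then patching $\Gamma^*$ is NP-hard under non-uniform polynomial-size reductions.*

*(b) Assume ETH. If $\Gamma^*$ can be patched in polynomial time, then $d(s)\ge s^k/(\log s)^{14(k-1)}$ for infinitely many $s$.*

**Proof.** Given a switchboard and a formula, apply Lemma 1. For each labeled example $x$, assert $A(x)$, and assert $F_S(x)$ for every $S\in\mathcal S_x$. A patch then classifies the examples correctly exactly when it satisfies (1). The instance has size polynomial in $s$.

The $k$ coordinates give selectable partitions that separate the members of $Y=[s]^k$. We use Theorem 1 with $g=\lceil k\log s\rceil$ and $m$ large.

(a) Take $s=m^{\lceil5k/\varepsilon\rceil}$. Then $K\le m^5$, so $K^{k-1}<s^\varepsilon$. The second alternative of Theorem 1 is impossible, and a switchboard of order $m$ exists.

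(b) Take $s=2^{\lceil m^{0.9}\rceil}$. The instances have size $2^{o(m)}$. By ETH, there must be infinitely many $m$ for which $\mathcal D_s$ has no switchboard of order $m$. Since $m\le(\log s)^{10/9}$, we have $K=O((\log s)^{40/9+9})$, and so $K\le(\log s)^{14}$. Theorem 1 gives the stated bound. □

### 3.3 Tractability

Part (b) is optimal apart from the constant 14.

**Theorem 6 (First-order tractability)** *There is a policy that allows unary antecedents, has $d(s)=O(s^k/(\log s)^{k-1})$, and makes patching solvable in polynomial time for quasi-propositional theories with ground facts and any fixed number $c$ of open clauses.*

**Proof.** Let $s\ge2$ and put $b=\lceil\log s\rceil$. Divide $[s]$ into $\lceil s/b\rceil$ intervals of length at most $b$. Their products divide $[s]^k$ into boxes. A *local slice* is the intersection of a slice with a box. Each box has at most $kb$ nonempty local slices.

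Let $\mathcal D_s$ consist of all unions of local slices. It contains every slice, and
$$d(s)\le\log|\mathcal D_s|\le kb\lceil s/b\rceil^k=O\bigl(s^k/(\log s)^{k-1}\bigr).$$

In a quasi-propositional theory, the effect of a patch on a tuple depends only on which open clauses are disabled for that same tuple. The boxes can therefore be patched independently. Each box has at most $2^{ckb}=s^{O(ck)}$ patches, and we try them all. □

### 3.4 Discussion

Argamon-Engelson and Koppel trace the tractability of first-order patching to revisions that are *truly unrestricted*, in that they can disable a component for any set of examples. Theorem 1 yields an approximate converse.

Under the hypotheses of Theorem 5(b), consider one of the infinitely many $s$ found in its proof. Theorem 1 applies to every nonempty $Y\subseteq[s]^k$. So every such $Y$ has a shattered subset containing at least a $(\log s)^{-14(k-1)}$ fraction of its members. Removing such subsets repeatedly divides the entire example space into $O((\log s)^{14k-13})$ parts, on each of which the policy is truly unrestricted.

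Our results concern convergence obtained by restricting the permitted revisions, where every obtainable theory is a possible target. They do not exclude a learner that uses a large policy, prefers simple patches, and converges on a smaller class of targets. Nor do they show that predicting the labels is hard, since a patch has to work through the closed clauses of the given theory.

## 4. Conclusions

We have shown that the need for rich revisions in theory patching does not come from any particular algorithm or revision language. Every policy that allows primitive antecedents and has polynomial dimension makes patching NP-hard under non-uniform reductions, even with five open clauses. Under ETH, a tractable first-order policy that allows unary antecedents can save only a polylogarithmic factor in dimension for infinitely many $s$. A polylogarithmic saving is achievable for any fixed number of open clauses.

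Two questions remain. With primitive antecedents alone, there is a gap between the lower bound $2^{n^{1/15}}$ and the upper bound $O(2^{\varepsilon n})$. We also do not know whether five open clauses can be reduced to two.
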